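\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\bcp}{\overline{\operatorname{cap}}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{The sharp constant $9/8$ for the Markov approximation of metastability in the generalized Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order parameters of the generalized Hopfield model do not form a Markov chain, and sharp results on metastability have been obtained by adding further macroscopic variables. We determine how much is lost if the order parameters are treated as a Markov chain nevertheless. Take finitely many discrete patterns and a $C^2$ potential whose rate function has finitely many local minima, the initial one being alone at its level. For the Metropolis dynamics the mean metastable exit time then lies asymptotically between $1$ and $9/8$ times that of the approximating chain. Nothing is assumed about saddle points. The constant $9/8$ is optimal, already for one pattern and for the random field Curie--Weiss model. For the heat bath dynamics the constant is $1$. The same constants bound the ratios of metastable capacities and of all eigenvalues of order $o(1/n)$. These bounds hold in arbitrary external fields and extend to $o(n)$ patterns, provided that the empirical second moment matrix of the patterns and the derivatives of the potential of orders two to four stay bounded.
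\end{abstract}

\section{Introduction}

Let $\xi(1),\dots,\xi(n)\in[-1,1]^p$ be the values of $p$ patterns at $n$ sites, and let $b(1),\dots,b(n)\in\R$ be external fields. The order parameters of a configuration $\sigma\in\{-1,1\}^n$ are
\[
X=\pi(\sigma)=\frac1n\sum_{i=1}^n\sigma_i\,\xi(i).
\]
The generalized Hopfield model with potential $v$ and fixed inverse temperature $\beta>0$ has the Gibbs measure
\begin{equation}
\mu_n(\sigma)=Z_n^{-1}e^{U(\sigma)},\qquad U(\sigma)=\beta n\,v(X)+\sum_{i=1}^n b(i)\sigma_i .
\end{equation}
Shkolnikov \cite{S} studied its metastable behaviour for fixed $p$, discrete patterns and $b=0$. The choice $p=1$, $\xi\equiv1$, $v(x)=x^2/2$ is the random field Curie--Weiss model. Our general assumption is deterministic and does not restrict the fields.

\begin{assumption}\label{a1}
One of the following holds.
\begin{itemize}
\item[(a)] The number $p$ and the potential $v\in C^2([-1,1]^p)$ do not depend on $n$.
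\item[(b)] We have $p=o(n)$ and $v=v_n\in C^4([-1,1]^p)$. The matrix $\frac1n\sum_i\xi(i)\xi(i)^T$ and the multilinear forms $\nabla^kv(x)$, $k=2,3,4$, have Euclidean operator norms bounded uniformly in $n$ and $x$.
\end{itemize}
\end{assumption}

\noindent{\bf Remark.} The bound on the patterns in (b) holds almost surely if their entries are independent and centred. The bounds on $v$ hold for the classical potential $\sum_jx_j^2$, and for $\sum_jx_j^k$ with any fixed integer $k\ge2$.

\medskip
Write $\sigma^i$ for $\sigma$ with the $i$-th spin flipped, and let $h_i=\frac12\sigma_i(U(\sigma)-U(\sigma^i))$ be the local field at $i$. We consider the reversible single spin flip chain in discrete time with
\begin{equation}
p_n(\sigma,\sigma^i)=\frac{c_i(\sigma)}n,\qquad c_i(\sigma)=\gamma(h_i)\,\frac{1-\sigma_i\tanh h_i}{2}.
\end{equation}
The update rule $\gamma$ is a fixed continuous even function with $\inf\gamma>0$ and $\gamma(h)\le1+e^{-2|h|}$. Put
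\begin{equation}
\gamma_-=\inf\gamma,\qquad\gamma_+=\sup\gamma,\qquad\Theta=\frac{(\gamma_++\gamma_-)^2}{4\gamma_+\gamma_-}.
\end{equation}
The Metropolis dynamics, which is the one used in \cite{BBI,S}, has $\gamma(h)=1+e^{-2|h|}$ and $\Theta=9/8$. The heat bath dynamics has $\gamma\equiv1$ and $\Theta=1$.

Let $\Lambda_n$ be the range of $\pi$ and $Q_n$ the law of $X$ under $\mu_n$. The averaged transition probabilities
\begin{equation}
r_n(x,x')=\frac1{Q_n(x)}\sum_{\pi(\sigma)=x}\ \sum_{\pi(\sigma')=x'}\mu_n(\sigma)p_n(\sigma,\sigma')
\end{equation}
define a reversible Markov chain on $\Lambda_n$, which we call the \emph{projected chain}. The actual evolution of $X$ is in general not Markovian. For this reason \cite{S} introduces $r_n$ but then works with an extended vector $Y$, which records the spins separately for each value of $\xi(i)$. The dimension of $Y$ is exponential in $p$. We ask how far the results can be improved in the direction of doing without $Y$.

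Let
\[
d(f)=\frac12\sum_{\sigma,\sigma'}\mu_n(\sigma)p_n(\sigma,\sigma')(f(\sigma')-f(\sigma))^2
\]
be the Dirichlet form, and let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $1-p_n$. For disjoint non-empty $A,B\subset\Lambda_n$, let $\cp(A,B)$ be the minimum of $d(f)$ over functions equal to $1$ on $\pi^{-1}(A)$ and to $0$ on $\pi^{-1}(B)$. The minimizer $\Phi$ is the equilibrium potential. For $A=\{m_n\}$ and $B=M_n$, let $T_n$ be the mean entrance time into $\pi^{-1}(M_n)$. As in \cite{BBI,S}, the initial distribution on $\pi^{-1}(m_n)$ is proportional to $\mu_n(\sigma)\mathbb P^\sigma(\tau_{\pi^{-1}(M_n)}<\tau_{\pi^{-1}(m_n)})$. A bar marks the corresponding objects of the projected chain. By \cite[(2.12)]{BBI},
\begin{equation}\label{time}
T_n=\frac{\mu_n(\Phi)}{\cp(m_n,M_n)},\qquad\bar T_n=\frac{Q_n(\bar\Phi)}{\bcp(m_n,M_n)}.
\end{equation}

Our first result says that the projected chain gives all slow time scales up to the factor $\Theta$. Each hypothesis can be checked on the projected chain alone.

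\begin{theorem}\label{t1}
Under Assumption \ref{a1} the following holds as $n\to\infty$.
\begin{itemize}
\item[(i)] If $n\,\bcp(A_n,B_n)=o(\min_{A_n\cup B_n}Q_n)$, then
\[
(\Theta^{-1}-o(1))\,\bcp(A_n,B_n)\le\cp(A_n,B_n)\le\bcp(A_n,B_n).
\]
\item[(ii)] If $k=k(n)$ satisfies $n\lambda_k\to0$, in particular if $n\bar\lambda_k\to0$, then
\[
(\Theta^{-1}-o(1))\,\bar\lambda_k\le\lambda_k\le\bar\lambda_k .
\]
\item[(iii)] Put $N=\{m_n\}\cup M_n$, $\bar c=\bcp(m_n,M_n)$ and $\zeta=n\bar c\log(1+1/\bar c)$. If
\begin{equation}\label{meta}
\zeta=o\big(\min_NQ_n\big),\qquad\sum_{x\notin N}Q_n(x)\min\Big\{1,\frac{\zeta}{\bcp(x,N)}\Big\}=o(Q_n(m_n)),
\end{equation}
then $1-o(1)\le T_n/\bar T_n\le\Theta+o(1)$.
\end{itemize}
\end{theorem}

The second condition in \eqref{meta} expresses that $M_n$ meets every other well whose weight is comparable to that of $m_n$, or larger. We verify \eqref{meta} in the following setting, which is that of \cite{S} with hypotheses on the minima in place of those on the saddle points.

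\begin{assumption}\label{a2}
Assumption \ref{a1}(a) holds, and the pairs $(\xi(i),b(i))$ are i.i.d.\ with finitely many values $(\xi_l,b_l)$ of probabilities $\omega_l>0$. Let $L^*$ be the Legendre transform of $L(t)=\sum_l\omega_l\log\cosh(t\cdot\xi_l+b_l)$. The rate function $I=L^*-\beta v+\mathrm{const}$, normalized by $\min I=0$, has finitely many local minima on $\{I<\infty\}$. One of them, $m$, is not global, and no other has the value $I(m)$. The set of those with smaller values is $M$.
\end{assumption}

Under this assumption $m_n$ and $M_n$ are obtained by choosing, for each $x\in\{m\}\cup M$, points $x_n\in\Lambda_n$ with
\begin{equation}\label{approx}
x_n\to x,\qquad Q_n(x_n)=e^{-nI(x)+o(n)}.
\end{equation}
Such points exist (see Lemma \ref{verify}), and any choice is allowed.

\begin{theorem}\label{t2}
(i) Under Assumption \ref{a2}, almost surely,
\[
1\le\liminf_{n\to\infty}T_n/\bar T_n\le\limsup_{n\to\infty}T_n/\bar T_n\le\Theta .
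\]
(ii) For every update rule and every $\eps>0$ there is a model satisfying Assumption \ref{a2}, with one two-valued pattern, $b=0$ and a smooth $v\ge0$, for which almost surely $\liminf T_n/\bar T_n\ge\Theta-\eps$. The same lower bound holds for $\bcp(m_n,M_n)/\cp(m_n,M_n)$.

\smallskip\noindent
(iii) For the Metropolis dynamics and every $\eps>0$, the bounds in (ii) also hold for a random field Curie--Weiss model with a three-valued field.
\end{theorem}

Thus, for the Metropolis dynamics, the extended order parameters change the exit time by at most $12.5$ percent, and this figure cannot be lowered. Among the rules considered here, the heat bath rule and its constant multiples are the only ones for which the projected chain is always asymptotically exact.

The closest earlier work is that of Bianchi, Bovier and Ioffe \cite{BBI}, which builds on \cite{BEGK}. They compute the exact prefactor for the random field Curie--Weiss model at a non-degenerate saddle. They also discuss the projected chain, under the name of the naive approximation, and point out that it gives a wrong prefactor. Theorem \ref{t2} gives the exact worst case of this error. Sharp prefactors for discrete rank one couplings are obtained in \cite{BHM}. All these papers, like \cite{S}, enlarge the set of order parameters and analyse the landscape near its saddle points. Theorem \ref{t1} uses no information on the saddle points, which is why it allows arbitrary degeneracies and $o(n)$ patterns.

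The projected chain is also an instance of the effective dynamics of Legoll and Leli\`evre \cite{LL}. The inequalities $\cp\le\bcp$ and $\lambda_k\le\bar\lambda_k$ are well known. The converse estimates known to us become sharp under a separation of time scales \cite{HS,LL}, or express the error through the unknown eigenfunctions and equilibrium potentials \cite{NKBC,ZS}. Here there is no such separation, since the omitted variables and $X$ both move on the time scale $n$. For the heat bath rule it is classical that the law of large numbers for $X$ is a closed equation \cite{CR}, but that statement concerns times of order $n$.

The proof starts from an arbitrary function $f$ of the spins. We observe $X$ with a small Gaussian error and average $f$ given the observation. This produces a function of $X$ which is close to $f$ and has at most $\Theta+o(1)$ times its energy. Gaussian decompositions of this kind are used for functional inequalities in \cite{BB,EKZ}. The Poincar\'e inequality that we need for the conditional measures follows the two-spin argument of Wang \cite{W}. The new steps are Lemmas \ref{key} and \ref{local}, which identify the constant by reducing it to the Kantorovich inequality.

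Section 2 proves this comparison of energies and deduces parts (i) and (ii) of Theorem \ref{t1}. Section 3 constructs the examples. Section 4 passes from capacities to exit times and completes the proofs.

\section{Lower bound on the capacity}

Throughout this section Assumption \ref{a1} is in force, $\mu=\mu_n$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. We identify a function $g$ on $\Lambda_n$ with $g\circ\pi$, so that $\bar d(g)=d(g)$. Our aim is the following statement.

\begin{theorem}\label{comp}
There are Markov kernels $K_n$ from $\Lambda_n$ to $\{-1,1\}^n$ and numbers $\eps_n\to0$ such that, for all large $n$ and all $f:\{-1,1\}^n\to\R$,
\begin{equation}\label{compineq}
d(K_nf)\le(\Theta+\eps_n)\,d(f),\qquad\|f-K_nf\|_2^2\le\frac{2n}{\gamma_-}\,d(f).
\end{equation}
\end{theorem}

\noindent{\bf Remark.} The map $\pi$ can be injective, for instance for continuously distributed patterns, and then the two chains coincide. The construction below remains informative in that case. It gives the constant $\Theta+\eps$ with functions of $X$ that are Gaussian convolutions on a scale $c(\eps)n^{-1/2}$.

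\medskip
\noindent{\bf 2.1. A Poincar\'e inequality.} Let $\partial_if(\sigma)=\frac12\sigma_i(f(\sigma)-f(\sigma^i))$, which does not depend on $\sigma_i$. For a strictly positive probability measure $\nu$ on $\{-1,1\}^n$ put
\[
h_i=\partial_i\log\nu,\qquad\bar\sigma_i=\tanh h_i,\qquad D_i=1-\bar\sigma_i^2,\qquad J_{ij}=\partial_i\partial_j\log\nu .
\]
Thus $\bar\sigma_i$ and $D_i$ are the conditional mean and variance of $\sigma_i$ given the other spins, and $J_{ii}=0$. We have
\begin{equation}\label{ibp}
\nu\big((\sigma_i-\bar\sigma_i)f\big)=\nu(D_i\,\partial_if).
\end{equation}
For $\nu=\mu$, with $\gamma_i=\gamma(h_i)$,
\begin{equation}\label{form}
n\,d(f)=2\sum_i\mu\big(c_i(\partial_if)^2\big)=\sum_i\mu\big(\gamma_iD_i(\partial_if)^2\big).
\end{equation}

The next lemma adapts the method of \cite{W} to Hamiltonians that need not be quadratic.

\begin{lemma}\label{poinc}
There is an absolute constant $\eps_0>0$ with the following property. Suppose that for every $\sigma$ the largest eigenvalue of $J(\sigma)$ and all the sums $\sum_jJ_{ij}(\sigma)^2$ are at most $\eps_0$. Then $\Var_\nu f\le2\sum_i\nu(D_i(\partial_if)^2)$ for all $f$.
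\end{lemma}

\begin{proof}
1) Let $\Delta_if=(\sigma_i-\bar\sigma_i)\partial_if$. Condition on all spins but two, labelled $1$ and $2$. Call the conditional law $P$, and write $J$ for the constant $J_{12}$. Let $P^0$ be the product of the marginals of $P$, and put $x_k=\sigma_k-P(\sigma_k)$ and $d_k=P(x_k^2)$.

We have $P=(1+\theta x_1x_2)P^0$ for some $\theta$. This density lies between $e^{-4|J|}$ and $e^{4|J|}$, and $\max|x_1x_2|\ge1$. Hence $\theta=O(J)$ and $D_k=d_k(1+O(J))$. Applying $\partial_1\partial_2$ to the logarithm of the density gives $\theta=J+O(J^2)$.

Write $f=f_0+f_1x_1+f_2x_2+f_{12}x_1x_2$. Then $P(\Delta_1f\,\Delta_2f)$ equals
\[
P^0\big[(1+\theta x_1x_2)(x_1-\theta d_1x_2)(x_2-\theta d_2x_1)(f_1+f_{12}x_2)(f_2+f_{12}x_1)\big].
\]
For $k=1,2$, each term of the expanded product contains $d_k$ or a positive power of $x_k$, and such a power has mean $O(d_k)$. With
\[
\mathcal R=|Jf_{12}|(|f_1|+|f_2|+|f_{12}|)+J^2|f_1f_2|
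\]
we obtain
\begin{align*}
P(\Delta_1f\,\Delta_2f)&=d_1d_2\big(f_{12}^2-Jf_1f_2+O(\mathcal R)\big),\\
J\,P(D_1\partial_1f\,D_2\partial_2f)&=d_1d_2\big(Jf_1f_2+O(\mathcal R)\big).
\end{align*}
For small $|J|$ the sum of the two lines is at least $-CJ^2d_1d_2(f_1^2+f_2^2)$. Moreover $d_kf_k^2\le2P(D_k(\partial_kf)^2)$ and $d_k\le1$.

2) Put $\mathcal E(f)=\sum_i\nu(D_i(\partial_if)^2)=\sum_i\nu((\Delta_if)^2)$. Averaging step 1 and summing over pairs gives
\begin{align*}
\nu\Big(\Big(\sum_i\Delta_if\Big)^2\Big)&\ge\mathcal E(f)-\sum_{i,j}\nu(J_{ij}D_i\partial_if\,D_j\partial_jf)-C\sum_{i,j}\nu\big(J_{ij}^2D_i(\partial_if)^2\big)\\
&\ge(1-\eps_0-C\eps_0)\,\mathcal E(f).
\end{align*}
The operator $\sum_i\Delta_i$ is self-adjoint with quadratic form $\mathcal E$. Inserting its eigenfunctions shows that its non-zero eigenvalues are at least $1/2$ if $\eps_0$ is small.
\end{proof}

\noindent{\bf 2.2. Observing the order parameters with noise.} Put
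\[
a_i=n^{-1/2}\xi(i),\qquad S=\sum_i\sigma_ia_i=\sqrt n\,X,\qquad\eta=\sqrt{p/n},\qquad W=\beta\nabla^2v .
\]
Then $|a_i|\le\eta\to0$. Let $\Xi$ be the $n\times p$ matrix with rows $a_i^T$. Choose $\kappa\ge1$, independent of $n$, with $\|\Xi\|^2\le\kappa$ and $\|W\|\le\kappa$. In both cases of Assumption \ref{a1}, $W$ has a modulus of continuity independent of $n$. From now on $h_i,\bar\sigma_i,D_i,J$ refer to $\mu$.

\begin{lemma}\label{hess}
We have $\max_\sigma\|J(\sigma)-\Xi W(X)\Xi^T\|\to0$.
\end{lemma}

\begin{proof}
The diagonal of the difference is $O(\eta^2)$. For $i\ne j$,
\[
J_{ij}=\frac14\int_{-1}^1\int_{-1}^1a_i^T\,W\Big(X+\frac{(s-\sigma_i)a_i+(t-\sigma_j)a_j}{\sqrt n}\Big)a_j\,ds\,dt .
\]
In case (a) this is $a_i^TW(X)a_j+o(1/n)$ uniformly, which suffices. In case (b) it is
\[
a_i^TW(X)a_j-\frac\beta{\sqrt n}\big(\sigma_i\nabla^3v(X)[a_i,a_i,a_j]+\sigma_j\nabla^3v(X)[a_i,a_j,a_j]\big)+O(\eta^4/n).
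\]
Since $\|\Xi\|^2\le\kappa$, we have $\sum_j(\nabla^3v(X)[a_i,a_i,a_j])^2=O(\eta^4)$. So the middle term is a matrix of Hilbert--Schmidt norm $O(\eta^2)$. The last term has norm $O(\eta^4)$.
\end{proof}

Fix $0<\delta\le\kappa^{-3}$. Until the end of the proof of Theorem \ref{comp}, constants $C$ and terms $o(1)$ may depend on $\delta$. They are uniform in $f$, in $\sigma$, in the fields and in the variable $z\in\R^p$ introduced next. Let $\varphi$ be the density of $N(0,\delta\,\mathrm{Id})$ on $\R^p$, and define
\begin{gather*}
\rho(z)=\sum_\sigma\mu(\sigma)\varphi(z-S(\sigma)),\qquad\mu_z(\sigma)=\frac{\mu(\sigma)\varphi(z-S(\sigma))}{\rho(z)},\\
F(z)=\mu_z(f),\qquad Kf(x)=\int F(z)\,\varphi(z-\sqrt n\,x)\,dz .
\end{gather*}
An index $z$ marks quantities belonging to $\mu_z$. The factors $\gamma_i=\gamma(h_i)$ always belong to $\mu$. Put
\[
E(z)=\sum_i\mu_z\big(\gamma_iD_i^z(\partial_if)^2\big).
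\]
Conditioning on $z$, in addition to the spins other than $\sigma_i$, decreases the conditional variance of $\sigma_i$ on average. Since $\gamma_i(\partial_if)^2$ depends only on those spins, \eqref{form} gives
\begin{equation}\label{avg}
\int E\rho\,dz\le n\,d(f).
\end{equation}

Direct calculation and Lemma \ref{hess} give
\begin{equation}\label{tilt}
h_i^z-h_i=\delta^{-1}a_i\cdot(z-S+\sigma_ia_i),\qquad\big\|J^z+\Xi\big(\delta^{-1}-W(X)\big)\Xi^T\big\|=o(1).
\end{equation}
The matrix $\delta^{-1}-W$ is bounded and positive semidefinite. Hence the largest eigenvalue of $J^z$ is at most $o(1)$, and
\begin{equation}\label{rows}
\max_i\sum_j(J^z_{ij})^2\le(C\eta+o(1))^2=o(1).
\end{equation}
By Lemma \ref{poinc}, for large $n$ and all $z$ and $g$,
\begin{equation}\label{pz}
\Var_zg\le2\sum_i\mu_z\big((\partial_ig)^2\big),\qquad\Var_zf\le\frac2{\gamma_-}E(z).
\end{equation}

In particular $\Var_z(w\cdot S)\le2\kappa|w|^2$ for $w\in\R^p$. Let $\tilde S=S-\mu_z(S)$. For a symmetric matrix $G$ we have $\partial_i(\tilde S^TG\tilde S)=2(Ga_i)\cdot(\tilde S-\sigma_ia_i)$, so that
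\[
\Var_z(\tilde S^TG\tilde S)\le C\sum_i|Ga_i|^2\le C\|G\|_{HS}^2 .
\]
Now $\nabla F=\delta^{-1}\Cov_z(f,S)$ and $\nabla^2F=\delta^{-2}\Cov_z(f,\tilde S\tilde S^T)$. The Cauchy--Schwarz inequality therefore yields a bound that does not depend on the dimension:
\begin{equation}\label{der}
|\nabla F(z)|^2+\|\nabla^2F(z)\|_{HS}^2\le C\,E(z).
\end{equation}

\medskip
\noindent{\bf 2.3. The constant $\Theta$.} Write $q=\nabla F(z)$ and $u_i=a_i\cdot q$. We now sharpen the bound on the gradient in \eqref{der}.

\begin{lemma}\label{key}
With $\Theta_\delta=\Theta\,(1-\delta\kappa^3/4)^{-2}$ we have, uniformly in $z$,
\[
\sum_i\mu_z(\gamma_iD_i^z)\,u_i^2\le(\Theta_\delta+o(1))\,E(z).
\]
\end{lemma}

\begin{proof}
1) Fix $z$ and put
\[
\Gamma=\sum_iD_i^za_ia_i^T,\qquad\Gamma_0=\mu_z(\Gamma),\qquad W_0=W(\mu_z(X)),\qquad w=q+(\delta^{-1}-W_0)\Gamma_0q .
\]
We claim that $\psi=\sum_iu_i(\sigma_i-\bar\sigma_i^z)$ satisfies
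\begin{equation}\label{lin}
\Var_z(\psi-w\cdot S)=o(1)|q|^2 .
\end{equation}
Taylor's formula gives $\partial_j\bar\sigma^z_i=D_i^zJ_{ij}^z+O((J_{ij}^z)^2)$. By \eqref{rows} and the Schur test, the matrix of error terms has norm $o(1)$. Together with \eqref{tilt} this gives
\[
\big|(\partial_j\psi)_j-\Xi\big(q+(\delta^{-1}-W(X))\Gamma q\big)\big|=o(1)|q| .
\]
Next, $|\partial_jD_i^z|\le|J^z_{ij}|$, so $\Var_zD_i^z=o(1)$ by \eqref{rows} and \eqref{pz}. Hence
\[
\mu_z\big(|(\Gamma-\Gamma_0)q|^2\big)\le\kappa\sum_iu_i^2\Var_zD_i^z=o(1)|q|^2 .
\]
Finally $\mu_z(|X-\mu_z(X)|^2)\le2\kappa p/n\to0$, so $\mu_z(\|W(X)-W_0\|^2)=o(1)$. These three estimates show that $\sum_j\mu_z((\partial_j(\psi-w\cdot S))^2)=o(1)|q|^2$, and \eqref{pz} gives \eqref{lin}.

2) For $k=-1,0,1$ let $\Sigma_k=\sum_i\mu_z(\gamma_i^kD_i^z)u_i^2$. We may assume $\Sigma_0>0$. By \eqref{lin}, \eqref{pz}, \eqref{der} and \eqref{ibp},
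\begin{align*}
\delta\,q\cdot w=\Cov_z(f,w\cdot S)&=\sum_iu_i\,\mu_z(D_i^z\partial_if)+o(1)E(z)\\
&\le\sqrt{\Sigma_{-1}E(z)}+o(1)E(z).
\end{align*}
On the other hand $q\cdot\Gamma_0q=\Sigma_0$ and $|\Gamma_0q|^2\le\kappa\Sigma_0$, so that
\[
\delta\,q\cdot w=\Sigma_0+\delta|q|^2-\delta\,q\cdot W_0\Gamma_0q\ge\Sigma_0-\frac\delta4|W_0\Gamma_0q|^2\ge\Big(1-\frac{\delta\kappa^3}4\Big)\Sigma_0 .
\]

3) From $\gamma_i+\gamma_+\gamma_-/\gamma_i\le\gamma_++\gamma_-$ we get $\Sigma_1+\gamma_+\gamma_-\Sigma_{-1}\le(\gamma_++\gamma_-)\Sigma_0$. This implies the Kantorovich inequality $\Sigma_1\Sigma_{-1}\le\Theta\Sigma_0^2$. Multiplying the outcome of step 2 by $\Sigma_1/\Sigma_0\le\gamma_+$ gives
\[
(1-\delta\kappa^3/4)\,\Sigma_1\le\sqrt{\Theta\,\Sigma_1E(z)}+o(1)E(z).
\]
Solving for $\sqrt{\Sigma_1}$ proves the lemma.
\end{proof}

Lemma \ref{key} involves the local fields of $\mu_z$, whereas the dynamics uses those of $\mu$. For most $z$ they are not close. The next lemma shows that such $z$ carry a negligible part of the energy. It takes the place of the usual restriction to a neighbourhood of the saddle points.

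\begin{lemma}\label{local}
We have $\displaystyle\int\sum_iu_i^2\,\mu_z(|h_i^z-h_i|)\,\rho\,dz\le C\eta\int E\rho\,dz$.
\end{lemma}

\begin{proof}
Let $r(z)=z-\mu_z(S)$. By \eqref{tilt} and $\Var_z(a_i\cdot S)\le2\kappa\eta^2$,
\begin{equation}\label{fd}
\mu_z(|h_i^z-h_i|)\le\delta^{-1}|a_i\cdot r|+C\eta .
\end{equation}
We have $r\rho=-\delta\nabla\rho$ and $\nabla r=\mathrm{Id}-\delta^{-1}\Cov_z(S,S)\le\mathrm{Id}$. Put $R_i=\int u_i^2(a_i\cdot r)^2\rho\,dz$, and integrate by parts in the direction $a_i$. This is justified because $\rho$ has Gaussian tails and the other factors grow at most polynomially. We get
\begin{align*}
R_i&=\delta\int\Big(2u_i\,(a_i^T\nabla^2F\,a_i)(a_i\cdot r)+u_i^2\,a_i^T\nabla r\,a_i\Big)\rho\,dz\\
&\le\frac12R_i+\eta^2\int\Big(2\delta^2|\nabla^2F\,a_i|^2+\delta u_i^2\Big)\rho\,dz .
\end{align*}
By \eqref{der} and $\|\Xi\|^2\le\kappa$, both $\sum_i|\nabla^2F\,a_i|^2$ and $\sum_iu_i^2$ are at most $CE$. Hence $\sum_iR_i\le C\eta^2\int E\rho\,dz$. The lemma follows from \eqref{fd} and the Cauchy--Schwarz inequality.
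\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
1) By Jensen's inequality, \eqref{pz} and \eqref{avg},
\[
\|f-Kf\|_2^2\le\int\Var_z(f)\,\rho\,dz\le\frac{2n}{\gamma_-}\,d(f).
\]

2) Let $y=z-S+\sigma_ia_i$. Integrating along the segment between $S(\sigma)$ and $S(\sigma^i)$ gives
\[
\partial_iKf=\int u_i(z)\,\frac12\int_{-1}^1\varphi(y-ta_i)\,dt\,dz .
\]
Moreover,
\[
\frac12\int_{-1}^1\varphi(y-ta_i)\,dt\le\varphi(y)\cosh\frac{a_i\cdot y}\delta\le e^{\eta^2/2\delta}\,\frac{\varphi(z-S(\sigma))+\varphi(z-S(\sigma^i))}2 .
\]
The weight $\mu(\sigma)c_i(\sigma)$ is invariant under flipping $\sigma_i$. Thus Jensen's inequality and \eqref{form} give
\[
n\,d(Kf)\le e^{\eta^2/2\delta}\int\sum_i2\mu_z(c_i)\,u_i^2\,\rho\,dz .
\]
Here
\[
2\mu_z(c_i)=\mu_z\big(\gamma_i(1-\bar\sigma_i^z\bar\sigma_i)\big)\le\mu_z(\gamma_iD_i^z)+\gamma_+\,\mu_z(|h_i^z-h_i|).
\]
Lemmas \ref{key} and \ref{local} and \eqref{avg} now yield $d(Kf)\le(\Theta_\delta+o(1))\,d(f)$, uniformly in $f$. The constant in step 1 does not depend on $\delta$. It remains to let $\delta=\delta_n$ tend to $0$ sufficiently slowly.
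\end{proof}

\noindent{\bf 2.4. Capacities and eigenvalues.} We can now prove the first two parts of Theorem \ref{t1}.

\begin{proof}[Proof of Theorem \ref{t1}(i) and (ii)]
The inequalities $\cp\le\bcp$ and $\lambda_k\le\bar\lambda_k$ follow by restricting the variational principles to functions of $X$.

1) Let $\Phi$ be the equilibrium potential of $(A_n,B_n)$ and $g=K_n\Phi$. For $x\in A_n$, \eqref{compineq} gives
\[
Q_n(x)(1-g(x))^2\le2n\,\bcp(A_n,B_n)/\gamma_- .
\]
The same bound holds for $Q_n(x)g(x)^2$ if $x\in B_n$. So there are $s_n\to0$ with $g\ge1-s_n$ on $A_n$ and $g\le s_n$ on $B_n$. Truncating $(g-s_n)/(1-2s_n)$ to $[0,1]$ gives an admissible function for the projected chain, whence
\[
\bcp(A_n,B_n)\le(1-2s_n)^{-2}(\Theta+\eps_n)\cp(A_n,B_n).
\]

2) On the span of the eigenfunctions for $\lambda_0,\dots,\lambda_k$ we have $d(f)\le\lambda_k\|f\|_2^2$. With $s_n=(2n\lambda_k/\gamma_-)^{1/2}\to0$, it follows that $\|K_nf\|_2\ge(1-s_n)\|f\|_2$ there. The image of this span under $K_n$ therefore has dimension $k+1$. In particular $\bar\lambda_k$ exists, and the min-max principle gives $\bar\lambda_k\le(1-s_n)^{-2}(\Theta+\eps_n)\lambda_k$.
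\end{proof}

\section{Sharpness of the lower bound}

The Kantorovich inequality is an equality when the two extreme values of $\gamma$ have equal weight. We arrange this, approximately, at the top of a barrier with small curvature.

\medskip
\noindent{\bf 3.1. A double well with one order parameter.} Let Assumption \ref{a2} hold with $p=1$ and $\xi_l=k_l\xi_*$, where $\xi_*>0$ and the $k_l$ are positive integers with greatest common divisor $1$. Suppose that $I$ has exactly three critical points $m<z_*<m'$, that $M=\{m'\}$, and that $\alpha=-I''(z_*)>0$. Define
\begin{gather*}
\hat h_l=\beta v'(z_*)\xi_l+b_l,\qquad\hat\gamma_l=\gamma(\hat h_l),\qquad w_l=\omega_l\xi_l^2\sech^2\hat h_l,\\
\Sigma_k=\sum_lw_l\hat\gamma_l^{\,k},\qquad\theta_l=\frac{\Sigma_0}{\Sigma_{-1}\hat\gamma_l},\qquad V=\sum_lw_l(\theta_l-1)^2 .
\end{gather*}
Note that $\Sigma_0=L''(\beta v'(z_*))$ and $\beta v''(z_*)=\alpha+1/\Sigma_0$.

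\begin{prop}\label{well}
If $\alpha V<1$, then almost surely
\[
\liminf_{n\to\infty}\frac{\bcp(m_n,m_n')}{\cp(m_n,m_n')}\ge(1-\alpha V)\,\frac{\Sigma_1\Sigma_{-1}}{\Sigma_0^2}.
\]
\end{prop}

\begin{proof}
1) Call $i$ a site of type $l$ if $(\xi(i),b(i))=(\xi_l,b_l)$. We work on the event that the frequencies of the types converge to the $\omega_l$. Put
\[
L_n(t)=\frac1n\sum_i\log\cosh(t\xi(i)+b(i)),\qquad I_n=L_n^*-\beta v+\frac1n\log(2^{-n}Z_n).
\]
For $x$ near $[m,m']$ let $t_n(x)=(L_n^*)'(x)$, and let $\nu_x$ be the product measure with means $\tanh(t_n(x)\xi(i)+b(i))$. Then $\nu_x(X)=x$ and
\begin{equation}\label{cm}
\mu_n(\sigma)=e^{-nI_n(x)}\exp\big(n[\beta v(X)-\beta v(x)-t_n(x)(X-x)]\big)\,\nu_x(\sigma).
\end{equation}
Up to additive constants, $I_n\to I$ in $C^2$ near $[m,m']$. So the maximum point $z_n$ of $I_n$ on $[m,m']$ tends to $z_*$ and satisfies $t_n(z_n)=\beta v'(z_n)$. Set
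\[
\mathcal N_n=\frac{e^{-nI_n(z_n)}}{n\sqrt{2\pi\Sigma_0}} .
\]

2) We bound $\bcp$ from below. The values of $X$ lie on a lattice of mesh $\Delta=2\xi_*/n$. The local limit theorem gives, uniformly for lattice points $x$ near $[m,m']$,
\[
\nu_x(X=x)=(1+o(1))\,\Delta\,\sqrt{\frac{n}{2\pi L_n''(t_n(x))}} .
\]
This probability is of order $n^{-1/2}$. By Hoeffding's inequality, the proportion of minus spins of each type is therefore concentrated at its $\nu_x$-mean also after conditioning on $X=x$.

Let $G_l(x)$ be the sum of $\mu_n(\sigma)p_n(\sigma,\sigma^i)$ over all $\sigma\in\pi^{-1}(x)$ and all $i$ of type $l$ with $\sigma_i=-1$. By \eqref{cm} and the preceding observations,
\[
G_l(x)=(1+o(1))\,\Delta\sqrt n\,e^{-nI_n(x)}g_l(x),\qquad g_l(z_*)=\frac{\omega_l\hat\gamma_l\sech^2\hat h_l}{4\sqrt{2\pi\Sigma_0}},
\]
where $g_l$ is continuous and positive. Moreover,
\[
\bcp(m_n,m_n')=\sum_l\sum_xG_l(x)\big(\bar\Phi(x+k_l\Delta)-\bar\Phi(x)\big)^2 .
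\]

A test function with a single step at $z_n$ shows that this capacity is exponentially smaller than the $G_l$ near $m$ and $m'$. As the $k_l$ have no common divisor, a lattice point within $O(1/n)$ of $m_n$ is joined to $m_n$ by $O(1)$ jumps. So $\bar\Phi=1-o(1)$ at such points. Likewise $\bar\Phi=o(1)$ within $O(1/n)$ of $m_n'$.

The edges of type $l$ form $k_l$ disjoint chains between these two regions. By Laplace's method each chain has resistance
\[
\sum_x\frac1{G_l(x)}=(1+o(1))\,\frac{e^{nI_n(z_n)}}{k_l\Delta^2n\,g_l(z_*)}\sqrt{\frac{2\pi}\alpha}.
\]
Apply the Cauchy--Schwarz inequality on each chain and use $k_l\Delta=2\xi_l/n$. This gives
\begin{equation}\label{low}
\bcp(m_n,m_n')\ge(1-o(1))\,\mathcal N_n\,\Sigma_1\sqrt{\frac\alpha{2\pi}} .
\end{equation}

3) We bound $\cp$ from above by a test function that depends on one further variable. With $l(i)$ the type of $i$, put
\[
s=\sqrt n\,(X-z_n),\qquad r=\frac1{\sqrt n}\sum_i(\theta_{l(i)}-1)\,\xi(i)\big(\sigma_i-\nu_{z_n}(\sigma_i)\big).
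\]
Since $\sum_lw_l(\theta_l-1)=0$, the law of $(s,r)$ under $\nu_{z_n}$ tends to $N(0,\Sigma_0)\otimes N(0,V)$. Let $\chi$ be smooth, equal to $1$ near $-\infty$ and to $0$ near $+\infty$. For $R>0$ the function
\[
f=\chi\big(s+R\tanh(r/R)\big)
\]
is admissible for large $n$. Its derivatives vanish outside a strip $|s|\le C$. On the strip, for $i$ of type $l$, we have $h_i=\hat h_l+o(1)$ and
\[
\sqrt n\,\partial_if=\xi_l\,\chi'\big(s+R\tanh(r/R)\big)\big(1+(\theta_l-1)\sech^2(r/R)\big)+o(1).
\]
On the same strip, the second factor in \eqref{cm} with $x=z_n$ equals $e^{(\alpha+1/\Sigma_0)s^2/2+o(1)}$. By \eqref{form} and the central limit theorem, $d(f)/\mathcal N_n$ tends to
\[
\int\chi'(u)^2\,\mathbb E\Big[e^{\alpha(u-R\tanh(r/R))^2/2}\sum_lw_l\hat\gamma_l\big(1+(\theta_l-1)\sech^2(r/R)\big)^2\Big]du ,
\]
where now $r\sim N(0,V)$.

Let $R\to\infty$. Dominated convergence applies because $\alpha V<1$. Since $\sum_lw_l\hat\gamma_l\theta_l^2=\Sigma_0^2/\Sigma_{-1}$, the limit is
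\[
\frac{\Sigma_0^2}{\Sigma_{-1}\sqrt{1-\alpha V}}\int\chi'(u)^2\exp\Big(\frac{\alpha u^2}{2(1-\alpha V)}\Big)du .
\]
The infimum of the integral over $\chi$ is $\sqrt{\alpha/(2\pi(1-\alpha V))}$. Hence
\[
\cp(m_n,m_n')\le(1+o(1))\,\mathcal N_n\,\frac{\Sigma_0^2}{\Sigma_{-1}(1-\alpha V)}\sqrt{\frac\alpha{2\pi}} .
\]
Comparison with \eqref{low} finishes the proof.
\end{proof}

\noindent{\bf 3.2. Two examples.} It remains to choose the parameters.

\begin{lemma}\label{ex}
The lower bound in Proposition \ref{well} can be made arbitrarily close to $\Theta$ with one two-valued pattern, $b=0$ and a smooth $v\ge0$. For the Metropolis rule this is also possible in the random field Curie--Weiss model with a three-valued field.
\end{lemma}

\begin{proof}
1) Choose distinct $\hat h_1,\hat h_2>0$ with rational ratio such that $\gamma(\hat h_1)$ is close to $\gamma_+$ and $\gamma(\hat h_2)$ is close to $\gamma_-$. Put $t=\max(\hat h_1,\hat h_2)$ and $\xi_l=\hat h_l/t$, and choose the $\omega_l$ so that $w_1=w_2$. Then
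\[
\frac{\Sigma_1\Sigma_{-1}}{\Sigma_0^2}=\frac{(\hat\gamma_1+\hat\gamma_2)^2}{4\hat\gamma_1\hat\gamma_2}
\]
is close to $\Theta$. These choices fix $V$, and we take $\alpha>0$ with $\alpha V$ small.

Let $z_*=L'(t)$. On the interior of $\{L^*<\infty\}$ choose a smooth function $\psi$ which equals $(L^*)'$ near both endpoints and has exactly three zeros $m<z_*<m'$, all simple. We require $\psi'(z_*)=-\alpha$ and $\int_m^{m'}\psi<0$. Define $v$ by $\beta v'=(L^*)'-\psi$. This derivative has compact support, so $v$ extends smoothly to $[-1,1]$, and we add a constant to make it non-negative. Then $I'=\psi$ and $\beta v'(z_*)=t$, as required. By making $|\psi|$ large outside $[m,m']$ one can also meet the boundary condition in Assumption 1.1 of \cite{S}.

2) Let $\xi\equiv1$ and $v(x)=x^2/2$. Let the field be $0$ with probability $\omega$ and $\pm h$ with probability $(1-\omega)/2$ each, where $\omega=(1-\omega)\sech^2h$. At $z_*=0$ we have $\Sigma_0=2\omega$ and $\alpha=\beta-1/(2\omega)$, and for the Metropolis rule
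\[
\frac{\Sigma_1\Sigma_{-1}}{\Sigma_0^2}=\frac{(2+\gamma(h))^2}{8\gamma(h)}\longrightarrow\frac98\qquad(h\to\infty).
\]
Fix a large $h$ with $c=\cosh2h>5$, and take $\beta$ slightly above $1/(2\omega)$, so that $\alpha V$ is small.

The critical points of $I$ correspond, through $t=\beta x$, to the zeros of $L'(t)-t/\beta$. One computes
\[
L''(t)=\omega\,\Psi(\cosh2t),\qquad\Psi(u)=\frac2{1+u}+\frac{(1+c)(1+cu)}{(u+c)^2}.
\]
Here $\Psi(1)=2$ and $\Psi'(1)=\frac{c-2}{c+1}-\frac12>0$. Also $\Psi\to\infty$ as $u\downarrow-1$, and $\Psi\to0$ as $u\to\infty$. The equation $\Psi(u)=1/(\beta\omega)$ is cubic, and its right side is slightly below $2$. It therefore has two roots in $(-1,1)$ and exactly one in $(1,\infty)$. So the odd function $L'(t)-t/\beta$ first increases and then decreases on $(0,\infty)$. It has exactly three zeros, all simple.

Finally, add a small constant $b_0>0$ to all fields. This changes $I$ by $-b_0x$ and a constant. The three non-degenerate critical points persist, the right minimum becomes the lower one, and the bound in Proposition \ref{well} changes continuously.
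\end{proof}

\section{Proof of the main results}

By \eqref{time}, it remains to compare $\mu_n(\Phi)$ with $Q_n(\bar\Phi)$. Both may be exponentially small, so we apply Theorem \ref{comp} to square roots of the equilibrium potentials.

\begin{prop}\label{mass}
Under Assumption \ref{a1} and \eqref{meta} we have $\mu_n(\Phi)=(1+o(1))\,Q_n(\bar\Phi)$.
\end{prop}

\begin{proof}
1) For $s,t>0$ one has $(\sqrt s-\sqrt t)^2\le\frac14(s-t)(\log s-\log t)$. Write $d(\cdot,\cdot)$ for the bilinear form of $d$. Since $\Phi$ is harmonic outside $\pi^{-1}(N)$,
\[
d\big(\sqrt{\Phi+\bar c}\,\big)\le\frac14\,d\big(\Phi,\log(\Phi+\bar c)\big)=\frac14\cp(m_n,M_n)\log(1+1/\bar c)\le\frac\zeta{4n}.
\]
The same argument for the projected chain gives the same bound for $\bar\Phi$. So the function
\[
\psi=\sqrt{\Phi+\bar c}-\sqrt{\bar\Phi+\bar c}
\]
vanishes on $\pi^{-1}(N)$ and satisfies $|\psi|\le1$ and $d(\psi)\le\zeta/n$.

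2) Let $g=K_n\psi$. Then $|g|\le1$, and Theorem \ref{comp} gives $d(g)\le C\zeta$ and $\|\psi-g\|_2^2\le C\zeta$. In particular $d(g1_N)\le2\|g1_N\|_2^2\le C\zeta$. Hence $g_0=g-g1_N$ vanishes on $N$ and satisfies $d(g_0)\le C\zeta$ and $\|\psi-g_0\|_2^2\le C\zeta$. By the definition of the capacity,
\[
g_0(x)^2\le\min\{1,\,C\zeta/\bcp(x,N)\},\qquad x\notin N .
\]
Thus \eqref{meta} gives $\|\psi\|_2^2=o(Q_n(m_n))$. By the triangle inequality,
\[
\Big|\sqrt{\mu_n(\Phi)+\bar c}-\sqrt{Q_n(\bar\Phi)+\bar c}\,\Big|=o\big(\sqrt{Q_n(m_n)}\big).
\]
This proves the claim, because $Q_n(\bar\Phi)\ge Q_n(m_n)$ and $\bar c=o(Q_n(m_n))$.
\end{proof}

The verification of \eqref{meta} needs only estimates on the exponential scale.

\begin{lemma}\label{verify}
Under Assumption \ref{a2}, almost surely, points as in \eqref{approx} exist, and \eqref{meta} holds for every choice of them.
\end{lemma}

\begin{proof}
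1) Let $y_l\in[-1,1]$ be the average of the spins of type $l$. The vector $y$ takes polynomially many values on a grid, and it determines $X=Py+o(1)$, where $Py=\sum_l\omega_ly_l\xi_l$. By Stirling's formula a grid point has probability $e^{-n\hat I(y)+o(n)}$, uniformly, where
\[
\hat I(y)=\sum_l\omega_l\Big(\frac{1+y_l}2\log(1+y_l)+\frac{1-y_l}2\log(1-y_l)-b_ly_l\Big)-\beta v(Py)+\mathrm{const}.
\]
(The entropy term is not constant on the fibres of $P$. In this respect $\hat I$ differs from the function used in \cite[Section 2.1]{S}. We do not use the formulas of that paper.)

The function $\hat I$ is continuous, and strictly convex on each fibre $\{Py=x\}$. By convex duality its minimum on the fibre is $I(x)$, attained at a unique point $y(x)$. Grid points tending to $y(x)$ project to points satisfying \eqref{approx}. Conversely, if \eqref{approx} holds, then the most probable grid point above $x_n$ tends to $y(x)$, by uniqueness.

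Let $y$ be a local minimum of $\hat I$, and put $x=Py$. Convexity gives $y=y(x)$. The point $y$ is interior to the cube, because the entropy has infinite slope at the boundary. So all nearby non-empty fibres pass close to $y$, and uniqueness implies that $y(\cdot)$ is continuous at $x$. Hence $x$ is a local minimum of $I$.

2) As $I$ has finitely many local minima, $m$ is a strict one. Choose $\theta>0$ such that $I>I(m)+3\theta$ on a small closed spherical shell separating $m$ from $M$. Decrease $\theta$ so that no local minimum has a value in $(I(m),I(m)+\theta]$. The indicator of a ball, used as a test function, gives
\[
\zeta\le e^{-n(I(m)+3\theta)+o(n)} .
\]
With \eqref{approx} this proves the first condition in \eqref{meta}.

3) The sum in \eqref{meta} has polynomially many terms. It suffices to bound the term of an arbitrary sequence $x_n\notin N$ by $e^{-n(I(m)+\theta)+o(n)}$. Passing to a subsequence, we may assume that the most probable grid point above $x_n$ tends to some $y$. Then $Q_n(x_n)=e^{-n\hat I(y)+o(n)}$, and we are done if $\hat I(y)\ge I(m)+\theta$.

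Otherwise consider the component of $y$ in the relatively open set $\{\hat I<\hat I(y)+\theta\}$. It is path connected and contains a local minimum of $\hat I$ with value at most $\hat I(y)$. By step 1 and the choice of $\theta$, this minimum is $y(x)$ for some $x\in\{m\}\cup M$. Approximate a path from $y$ to $y(x)$ within the component by a self-avoiding grid path that starts above $x_n$ and ends above $N$. The local fields are bounded, so each of its polynomially many edges has conductance at least $e^{-n(\hat I(y)+\theta)-o(n)}$. Therefore
\[
\bcp(x_n,N)\ge e^{-n(\hat I(y)+\theta)-o(n)} .
\]
The term of $x_n$ is then at most $\zeta e^{n\theta+o(n)}$, which is small enough by step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(iii) and Theorem \ref{t2}]
By \eqref{time} and Proposition \ref{mass}, condition \eqref{meta} implies
\begin{equation}\label{ratio}
\frac{T_n}{\bar T_n}=(1+o(1))\,\frac{\bcp(m_n,M_n)}{\cp(m_n,M_n)} .
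\end{equation}
Since $\bar c\le1$, we have $\zeta\ge n\bar c\log2$. So Theorem \ref{t1}(i) applies, and Theorem \ref{t1}(iii) follows. Lemma \ref{verify} then gives Theorem \ref{t2}(i). Parts (ii) and (iii) of Theorem \ref{t2} follow from \eqref{ratio}, Proposition \ref{well} and Lemma \ref{ex}.
\end{proof}

\end{document}
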